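# Model-Free Retrofit of Linear Network Systems with Ranked Input Costs: Tracking Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Papachristodoulou and Li showed that a linear network which behaves as a primal-dual algorithm can be retrofitted to settle at its cheapest equilibrium. Their retrofit uses the model, the state and communication. We study retrofits that measure only the control input and know only its gain matrix. We allow ℓ ranked costs, each a smooth strongly convex function of a linear image of the input. We construct a time-invariant, infinite-dimensional retrofit, decentralized for separable costs, that works on every network covered by their convergence theorem. Provided the disturbance always admits an equilibrium, the error caused by each change of the disturbance decays as $t^{-1/(\ell+1)}$ in the time since that change. On an explicit family of $2\ell$ networks, no time-invariant retrofit that is differentiable at rest achieves a better order, even if it is centralized. For one cost, no deterministic causal retrofit improves the tracking exponent $1/2$, and the construction attains the optimal constant on two test networks.**

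***Index Terms*—Control retrofit, decentralized control, fundamental limitations, hierarchical optimization, passivity.**

## I. Introduction

A network with a built-in controller often has a continuum of equilibria, some cheaper than others. Zhang, Papachristodoulou and Li [1] add a signal to the built-in controller that selects an optimal one. Their design applies to networks that are primal-dual gradient algorithms, called Class-$\mathcal S'$. It runs a copy of the steady-state equations, so it needs the system matrices, the state, and messages between neighbors. They leave open both limited access to states and parameters and the performance under time-varying disturbances. The sequel [2] accelerates the dynamics and also starts from a model.

This paper treats the two open questions together. The retrofit measures only the control input, and we ask how quickly it can follow a changing disturbance. A retrofitted network may be retrofitted again, each time preserving the earlier objectives, so we allow $\ell$ ranked input costs. The results are as follows.

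1. For smooth strongly convex costs, one time-invariant retrofit achieves the tracking exponent $1/(\ell+1)$ on every network covered by [1, Theorem 1] (Theorem 1). For one cost and a constant disturbance, it also handles nonsmooth costs and input constraints, if the optimum is unique and has a multiplier (Theorem 2).
2. The exponent $1/(\ell+1)$ is optimal among time-invariant retrofits that are differentiable at rest (Theorem 3).
3. No deterministic causal retrofit has a tracking exponent above $1/2$. For one cost, the lower bound has a sharp constant (Theorem 4).

The closest earlier methods multiply the costs by weights that vanish with time. This approach to hierarchical minimization is developed in [4], [5], with recent accelerated versions in [6], [7]. It solves a fixed problem exactly, but responds more and more slowly to later changes (Remark 4). Restarting the weights gives tracking up to an asymptotic error [8]. In frequency control, decentralized leaky integrators are time-invariant but leave a steady-state error [3]. The retrofit below is exact, and its response bound does not depend on when the disturbance changes. We are not aware of an earlier published guarantee of this kind for unknown Class-$\mathcal S'$ networks, or of the matching lower bounds.

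Several ingredients are borrowed. Separating priorities by scale is the idea of [4], and we apply it in frequency instead of time. The washout damping comes from [1], the convexity inequality for filtered gradients is the Zames–Falb argument [9], and the filter realization is the diffusive representation [10]. The extremal case of Theorem 4 is analogous to the square-root factorization of the summation operator used in [11].

Section II states the problem. Section III gives the retrofit, Section IV the lower bounds, and Section V an example. The convergence proofs are in the Appendix.

### A. Notation

Convolution is $(f*g)(t)=\int_0^t f(t-s)g(s)\,ds$. The $j$-th unit vector is $\mathbf 1_j$. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. For a closed proper convex function $g$, $\operatorname{prox}_g(y)$ is the minimizer of $g(c)+\frac12|c-y|^2$ over $c$.

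## II. Problem Setup and Preliminaries

### A. Problem Setup

Stacking the subsystems of [1] and their built-in controllers gives the *plant*

$$\dot x=Ax+Bu+Cw,\qquad \dot u=Dx+Eu+Fw+u^{\rm new}.\tag{1}$$

Here $w$ is the disturbance and $u^{\rm new}$ is the retrofit signal.

**Assumption 1.** *The matrix $A$ has no eigenvalue on the imaginary axis, and there are $P_x\succ0$ and $P_u=\operatorname{diag}\{P_{u_i}\}\succ0$ such that, for all $x,u$,*

$$x^TP_x^{-1}(Ax+Bu)+u^TP_u^{-1}(Dx+Eu)\le0.\tag{2}$$

Every plant covered by [1, Theorem 1] satisfies this assumption. Indeed, a Class-$\mathcal S'$ plant is the descent-ascent flow of a convex-concave quadratic function, with gain matrices $P_x,P_u$. In (2), the cross terms between minimizing and maximizing variables cancel, and the remaining terms are nonpositive.

Let $\mathcal X_0(w)$ be the equilibrium set of (1) with $u^{\rm new}=0$. We call $w$ *admissible* if this set is nonempty. The admissible values form a subspace.

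**Assumption 2.** *The costs are $g_j(S_ju)$, $j=1,\dots,\ell$, where $S_j$ is a matrix and $g_j$ is $\mu$-strongly convex with a $\Lambda$-Lipschitz gradient.*

The ranked steady-state problem is

$$\mathcal X_j(w)=\operatorname*{argmin}_{(x,u)\in\mathcal X_{j-1}(w)}g_j(S_ju),\qquad j=1,\dots,\ell.\tag{3}$$

For admissible $w$, each $\mathcal X_j(w)$ is a nonempty affine set on which $S_ju$ takes a single value $c_j^\star(w)$. Put $p_j^\star(w)=\nabla g_j(c_j^\star(w))$. Omitting the index $j$ denotes the stacked vector.

A *model-free retrofit* is a deterministic causal map from the history of $u$ to $u^{\rm new}$. It may depend on the costs and on $P_u$, but on nothing else in (1). We require the closed loop to have a unique global solution. The goal is to track $\mathcal X_\ell(w(t))$.

**Remark 1.** *For $\ell=1$ and $S_1=I$, problem (3) is that of [1] with input costs only. Some such restriction is necessary: replacing $x$ by $-x$ preserves Assumption 1 and everything the retrofit observes, but changes a general state cost.*

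### B. Preliminaries

For $0<\alpha<1$, let $\nu_\alpha$ be the probability measure on $(0,1)$ with density $\frac{\sin\pi\alpha}{\pi}\tau^{\alpha-1}(1-\tau)^{-\alpha}$. Define

$$k_\alpha(t)=\int_0^1e^{-\tau t}\nu_\alpha(d\tau),\qquad h_\alpha=-\dot k_\alpha,\qquad \Phi_\alpha f=f-h_\alpha*f=\frac{d}{dt}(k_\alpha*f).$$

**Lemma 1.** *(i) The function $h_\alpha$ is a probability density on $[0,\infty)$. Moreover, $k_\alpha\asymp(1+t)^{-\alpha}$, $h_\alpha\asymp(1+t)^{-1-\alpha}$, and $k_{1/2}(t)\sim(\pi t)^{-1/2}$.*

*(ii) The transfer function of $\Phi_\alpha$ is $(s/(s+1))^\alpha$. Its inverse is $f\mapsto f+r_\alpha*f$ with $0\le r_\alpha\le k_{1-\alpha}$. For locally absolutely continuous $f$,*

$$\Phi_\alpha^{-1}\dot f=\Phi_{1-\alpha}\big(\dot f+f-f(0)\big).\tag{4}$$

*Proof.* Part (i) follows from $k_\alpha(0)=1$ and the behavior of the density at $\tau=0$. Euler's beta integral gives $\int(s+\tau)^{-1}\nu_\alpha(d\tau)=s^{\alpha-1}(s+1)^{-\alpha}$, which yields the transfer function. Hence $\Phi_\alpha^{-1}=(1+1/s)\Phi_{1-\alpha}$. This proves (4) and shows that

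$$r_\alpha=k_{1-\alpha}-h_{1-\alpha}=\int_0^1(1-\tau)e^{-\tau t}\nu_{1-\alpha}(d\tau).\qquad\square$$

## III. Control Retrofit Without a Model

**Step 1): Assign an order to each cost.** Choose $0=\alpha_0<\alpha_1<\dots<\alpha_\ell<\alpha_{\ell+1}=1$ and put

$$\delta=\min_{0\le j\le\ell}(\alpha_{j+1}-\alpha_j).$$

Equal spacing gives the largest value, $\delta=1/(\ell+1)$.

**Step 2): Filter the marginal costs.** For each $j$, set

$$c_j=\operatorname{prox}_{g_j}(S_ju+\hat p_j),\qquad p_j=S_ju+\hat p_j-c_j,\qquad \hat p_j=h_{\alpha_j}*p_j.\tag{5}$$

Thus $p_j\in\partial g_j(c_j)$, and $v_j:=c_j-S_ju=-\Phi_{\alpha_j}p_j$. The convolution is realized by a bank of first-order filters:

$$\hat p_j=\int_0^1q_j(\tau,t)\,\nu_{\alpha_j}(d\tau),\qquad \partial_tq_j=\tau(p_j-q_j),\qquad q_j(\tau,0)=0.$$

**Step 3): Inject the result with damping.**

$$u^{\rm new}=P_u\Big(\sum_{j=1}^\ell S_j^Tv_j+\hat u-u\Big),\qquad \dot{\hat u}=u-\hat u,\qquad\hat u(0)=u(0).\tag{6}$$

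Proximal maps are Lipschitz and the kernels are bounded, so Picard iteration gives a unique global solution.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $w$ be locally absolutely continuous with admissible values, and put*

$$R=\operatorname{dist}\big((x,u)(0),\mathcal X_\ell(w(0))\big)+|p^\star(w(0))|.$$

*Then the solution of (1), (5), (6) satisfies*

$$\operatorname{dist}\big((x,u)(t),\mathcal X_\ell(w(t))\big)\le C_0\left[\frac{R}{(1+t)^{\delta}}+\int_0^t\frac{|\dot w(s)|}{(1+t-s)^{\delta}}\,ds\right].\tag{7}$$

*If $|w(t)-w(s)|\le\min\{\sigma|t-s|,\rho\}$ for all $s,t$, the integral can be replaced by $\sigma^\delta\rho^{1-\delta}$. The constant $C_0$ depends only on the plant, the $S_j$, $\mu$, $\Lambda$ and the orders. For constant $w$, the state converges to a point of $\mathcal X_\ell(w)$.*

*Proof.* See the Appendix. □

**Remark 2.** *If the $S_j$ are block diagonal and the $g_j$ are separable across subsystems, subsystem $i$ needs only $u_i$, $P_{u_i}$, its own costs and the orders. No messages are exchanged. A further cost can be added with any order in $(\alpha_\ell,1)$, without redesigning the earlier filters.*

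Input constraints can be included by letting a cost take the value $+\infty$. They are then satisfied in the limit.

**Theorem 2.** *Let Assumption 1 hold, with $\ell=1$, $S_1=I$, $\alpha_1=1/2$ and constant admissible $w$. Let $g_1$ be any closed proper convex function. Suppose that (3) has a unique solution $(x^\star,u^\star)$, and that some $p^\star\in\partial g_1(u^\star)$ satisfies $p^{\star T}(u-u^\star)=0$ on $\mathcal X_0(w)$. Then every solution of (1), (5), (6) has $(x,u)(t)\to(x^\star,u^\star)$.*

*Proof.* See the Appendix. □

For a finite convex cost with finitely many convex inequality constraints, Slater's condition provides such a $p^\star$.

## IV. Lower Bounds for Model-Free Retrofit

Take $u,w\in\mathbb R^\ell$, $P_u=I$, and the ranked costs $\frac12u_1^2,\dots,\frac12u_\ell^2$. For nonzero $y\in\mathbb R^\ell$, define plants with a scalar state $x$:

$$\begin{aligned}
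\mathcal P_0:&\quad \dot x=-x,&&\dot u=-(u-w)+u^{\rm new},\\
\mathcal P_y:&\quad \dot x=y^T(u-yx-w),&&\dot u=-(u-yx-w)+u^{\rm new}.
\end{aligned}$$

These are convex gradient flows with $A<0$, so they are covered by [1, Theorem 1]. Every $w$ is admissible.

On $\mathcal P_0$, the optimal input is $u^\star(w)=w$. On $\mathcal P_y$, the equilibria satisfy $u=w+yx$. If the first nonzero entry of $y$ is $y_j=1$, then $u^\star(w)=w-yw_j$, whose $j$-th entry is zero.

Fix a model-free retrofit, possibly centralized. Let $\mathcal U_y$ be the closed-loop map $w\mapsto u$ on $\mathcal P_y$, starting from $x=0$, $u=0$.

**Lemma 2.** *Let $b=w-\mathcal U_0(w)$. Then, for every $y\ne0$,*

$$\mathcal U_0(w)=\mathcal U_y\Big(w+yy^T\!\int_0^{\cdot}b\Big).\tag{8}$$

*Proof.* Take the signals $u,u^{\rm new}$ generated on $\mathcal P_0$. Set $x=-y^T\int_0^tb$ and $w'=w-yx$. Then $u-yx-w'=-b$, so both equations of $\mathcal P_y$ hold with disturbance $w'$. The retrofit sees the same $u$ and returns the same $u^{\rm new}$. Uniqueness of the closed-loop solution gives (8). □

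The *test plants* are the $2\ell$ plants with $y=0$, $y=\mathbf 1_j$ for $j\le\ell$, and $y=\mathbf 1_j+\mathbf 1_{j+1}$ for $j<\ell$.

Call the retrofit *time-invariant and differentiable at rest* if, on each test plant, $\mathcal U_y$ commutes with delays and is Fréchet differentiable at $w=0$. Differentiability refers to the supremum norm on piecewise continuous signals over each finite interval. This class contains well-posed linear time-invariant retrofits of any order, and autonomous $C^1$ controllers started at an equilibrium of the undisturbed loop.

**Theorem 3.** *Let a model-free retrofit be time-invariant and differentiable at rest. Suppose that a bounded measurable function $\mathcal E$ satisfies $|u(t)-u^\star(w)|\le\mathcal E(t)|w|$ for all constant $w$, on every test plant started from rest. Then*

$$\limsup_{t\to\infty}\;t^{1/(\ell+1)}\mathcal E(t)>0.$$

*Proof.* Suppose not. Then, for real $s\downarrow0$,

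$$\eta(s):=s\int_0^\infty e^{-st}\mathcal E(t)\,dt=o\big(s^{1/(\ell+1)}\big).\tag{9}$$

The derivative of $\mathcal U_y$ at zero is linear and time-invariant. Let $\Sigma_y(t)$ be its step response matrix. Uniform approximation by step functions shows that the derivative maps a $C^1$ signal $w$ to $\Sigma_yw(0)+\Sigma_y*\dot w$. Differentiating (8) at zero along constant disturbances gives

$$\Sigma_0=\Sigma_y+\Sigma_y*\big(yy^T(I-\Sigma_0)\big).$$

Since $u^\star$ is linear, $\Sigma_y$ inherits the bound $|\Sigma_y(t)w-u^\star(w)|\le\mathcal E(t)|w|$. Let $T_y(s)$ be $s$ times the Laplace transform of $\Sigma_y$, and put $Z=I-T_0$. Then

$$I-Z=T_y+\frac1s\,T_y\,yy^TZ,\qquad Z=O(\eta).$$

Let $j$ be the first nonzero index of $y$. The $j$-th entry of $u^\star$ vanishes, so $\mathbf 1_j^TT_y=O(\eta)$. Taking the $j$-th row gives

$$\frac{\theta}{s}\,y^TZ=\mathbf 1_j^T+O(\eta),\qquad\theta:=\mathbf 1_j^TT_yy=O(\eta).$$

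For small $s$, it follows that

$$s\lesssim\eta\,|(y^TZ)_j|,\qquad |(y^TZ)_i|\lesssim\eta\,|(y^TZ)_j|\quad(i\ne j).\tag{10}$$

The choices $y=\mathbf 1_j$ give $s\lesssim\eta|Z_{\ell\ell}|$ and $|Z_{ji}|\lesssim\eta|Z_{jj}|$ for $i\ne j$. The choice $y=\mathbf 1_j+\mathbf 1_{j+1}$ gives

$$|Z_{j,j+1}+Z_{j+1,j+1}|\lesssim\eta\,|Z_{jj}+Z_{j+1,j}|.$$

Combining these estimates,

$$|Z_{j+1,j+1}|\lesssim\eta|Z_{jj}|+\eta^2|Z_{j+1,j+1}|.$$

For small $s$, the last term is absorbed on the left. Starting from $|Z_{11}|\lesssim\eta$, induction gives $|Z_{\ell\ell}|\lesssim\eta^\ell$. Hence $s\lesssim\eta^{\ell+1}$, contradicting (9). □

**Remark 3.** *For these costs, (5)–(6) is linear and time-invariant, so Theorems 1 and 3 match. Theorem 3 also shows that no finite-order linear time-invariant retrofit is exact on all test plants, because its step errors would then decay exponentially.*

We now drop time invariance and differentiability. Call a locally bounded measurable $\mathcal E\ge0$ a *tracking envelope* on a plant if, from rest and for every $C^1$ disturbance,

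$$|u(t)-u^\star(w(t))|\le\mathcal E(t)|w(0)|+(\mathcal E*|\dot w|)(t).$$

This is the form of guarantee given by (7).

**Theorem 4.** *If any model-free retrofit has tracking envelopes $\mathcal E_0$ on $\mathcal P_0$ and $\mathcal E_1$ on $\mathcal P_{\mathbf 1_1}$, then*

$$\mathcal E_0(t)+\mathcal E_1(t)+(\mathcal E_0*\mathcal E_1)(t)\ge1\qquad\text{for all }t\ge0.\tag{11}$$

*In particular, if both $\gamma_i=\limsup_{t\to\infty}\sqrt t\,\mathcal E_i(t)$ are finite, then $\gamma_0\gamma_1\ge1/\pi$. For $\ell=1$, the retrofit (5)–(6) with $\alpha_1=1/2$ has envelopes with $\gamma_0=\gamma_1=1/\sqrt\pi$.*

*Proof. Lower bound.* Apply Lemma 2 with $w\equiv\mathbf 1_1$ and $y=\mathbf 1_1$. Then $|b|\le\mathcal E_0$. The disturbance on the right of (8) starts at $\mathbf 1_1$, and its derivative has norm $|b_1|$. Since $u_1^\star=0$ on $\mathcal P_{\mathbf 1_1}$,

$$|1-b_1|=|u_1|\le\mathcal E_1+\mathcal E_1*|b_1|.$$

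This proves (11). The product bound follows by letting $t\to\infty$ and using $\int_0^t(s(t-s))^{-1/2}ds=\pi$.

*Attainment.* With $\Phi=\sqrt{s/(s+1)}$, the retrofit is $u^{\rm new}=-K(s)u$, where $K=\Phi/(1+\Phi)+\Phi^2$. By linearity, the absolute values of the unit step errors are envelopes. Up to sign, the step errors $\epsilon_0,\epsilon_1$ have Laplace transforms

$$\frac{s+K}{s(s+1+K)}\qquad\text{and}\qquad\frac1{(s+1)(s+\Phi^2+K)}.$$

Both $K$ and $\Phi^2$ have positive real part when $\operatorname{Re}s\ge0$ and $s\neq0$, so there are no poles there. Near zero, each transform is $s^{-1/2}$ plus an analytic function of $\sqrt s$. At infinity, each is analytic and vanishes. The transform of $k_{1/2}$ has the same properties.

The transform of $\epsilon_i-k_{1/2}$ therefore has derivative $O(\min\{|s|^{-1/2},|s|^{-2}\})$ in the right half-plane. Inverting this derivative along $\operatorname{Re}s=1/t$ shows that $t(\epsilon_i-k_{1/2})(t)$ is bounded. Hence $\epsilon_i(t)\sim(\pi t)^{-1/2}$. □

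**Remark 4.** *Let $\ell=1$. Either plant alone admits an exponential envelope: use $u^{\rm new}=0$ on $\mathcal P_0$ and $u^{\rm new}=-u$ on $\mathcal P_1$. The obstruction comes from not knowing which plant is present. A vanishing weight, $u^{\rm new}=-\varepsilon(t)u$ with $\varepsilon(t)\to0$, has no envelope tending to zero on $\mathcal P_1$. A sufficiently late unit change of $w$ leaves $u$ near $1/2$ for arbitrarily long.*

## V. A Practical Example

Consider a distribution network with incidence matrix $\mathcal B$, storage deviations $x$, link flows $u$ and demands $w$. Each link integrates the difference between the levels at its ends:

$$\dot x=-x+\mathcal Bu-w,\qquad \dot u=-\mathcal B^Tx+u^{\rm new}.$$

Assumption 1 holds with identity gains, and every demand is admissible. The built-in controller fixes the flows only up to a circulation.

Give link $i$ the cost $\frac12r_iu_i^2$ with $r_i>0$. Suppose the operator first minimizes the total cost on a set of vulnerable links, and then the cost on the others. From rest, (5)–(6) becomes

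$$u_i^{\rm new}=-\left[\frac{r_i\Phi_\alpha(s)}{1+r_i\Phi_\alpha(s)}+\frac{s}{s+1}\right]u_i,$$

with $\alpha=1/3$ on vulnerable links and $\alpha=2/3$ elsewhere. Each link uses only its own flow, cost and rank. By Theorem 1, the flows approach the ranked optimum on every topology, with error $O(t^{-1/3})$ in the time since the last demand change. For demands in a fixed bounded set that vary at speed at most $\sigma$, the asymptotic error is $O(\sigma^{1/3})$.

## VI. Conclusion and Future Work

For smooth strongly convex input costs, the optimal steady state of [1] can be reached without the model or the state, and without communication when the costs are separable. The price is algebraic convergence. With $\ell$ ranked costs, the best exponent among time-invariant retrofits that are differentiable at rest is $1/(\ell+1)$. For one cost, it is the best tracking exponent among all deterministic causal retrofits.

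For $\ell\ge2$ and unrestricted deterministic causal retrofits, our results only place the best exponent between $1/(\ell+1)$ and $1/2$. Finite-order approximation of the filters and measurement noise are not analyzed here.

## Appendix

Put $z=(x,u,\hat u)$, with inner product

$$\langle z,z'\rangle=x^TP_x^{-1}x'+u^TP_u^{-1}u'+\hat u^T\hat u'.$$

Norms, adjoints and projections on this space refer to this product. Equations (1) and (6) take the form

$$\dot z=-Mz+\Gamma w+Gv,\qquad Gv=\sum_jG_jv_j,\qquad G_jv_j=(0,P_uS_j^Tv_j,0).\tag{12}$$

Here $G_j^*z=S_ju$, and (2) gives $\langle z,Mz\rangle\ge|u-\hat u|^2$.

Define $\mathcal N_0=\ker M$ and $\mathcal N_j=\mathcal N_{j-1}\cap\ker G_j^*$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal N_j$. Identifying $(x,u)$ with $(x,u,u)$, the set $\mathcal X_0(w)$ is $\{z:Mz=\Gamma w\}$. Under Assumption 2, $\mathcal X_j(w)$ is a translate of $\mathcal N_j$, and optimality at level $j$ reads

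$$\Pi_{j-1}G_jp_j^\star(w)=0.\tag{13}$$

For a pair $(e,v)$, write

$$e_\perp=e-\Pi_0e,\qquad\tilde c=G^*e+v,\qquad\Delta=|e_\perp|^2+|v|^2.$$

**Lemma 3.** *Under Assumption 1, $\operatorname{range}M=\mathcal N_0^\perp$. There are a positive definite quadratic form $V(e)$ and constants $a,C_1>0$ such that, along $\dot e=-Me+Gv+d$,*

$$\dot V\le\tilde c^Tv-2a\Delta+C_1|e||d|.$$

*Proof.* Since $M+M^*\succeq0$, we have $\ker M=\ker M^*$, which gives the range.

Suppose $-Mz=\mathrm i\omega z$ with real $\omega\ne0$. Then $\operatorname{Re}\langle z,Mz\rangle=0$, so $u=\hat u$. The equation $\mathrm i\omega\hat u=u-\hat u$ gives $u=\hat u=0$. Then $Ax=\mathrm i\omega x$, so $x=0$. Hence $-M$ is Hurwitz on $\mathcal N_0^\perp$.

Choose a positive definite quadratic form $U$ on $\mathcal N_0^\perp$ whose derivative along $-M$ is $-2|e_\perp|^2$. By Young's inequality,

$$\dot U\le-|e_\perp|^2+O(|v|^2+|e||d|).$$

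Also, $\frac{d}{dt}\frac12|e|^2\le\tilde c^Tv-|v|^2+|e||d|$. Take $V=\frac12|e|^2+\varepsilon U(e_\perp)$ with small $\varepsilon>0$. □

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $w$ be admissible. If $\Pi_\ell e=0$ and $p_j=\nabla g_j(c_j^\star(w)+\tilde c_j)$, then*

$$|e|\lesssim\sqrt\Delta+\sum_{j=1}^\ell|\Pi_{j-1}G_jp_j|,$$

*with a constant independent of $w$.*

*Proof.* Denote the right side by $\varrho$. Write $e=e_\perp+\sum_jn_j$, where $n_j=(\Pi_{j-1}-\Pi_j)e$, and assume inductively that $|n_i|\lesssim\varrho$ for $i<j$.

Put $\xi=G_j^*n_j$. The map $G_j^*$ is injective on $\mathcal N_{j-1}\cap\mathcal N_j^\perp$, so $|n_j|\lesssim|\xi|$. Since $G_j^*n_i=0$ for $i>j$, we have $\tilde c_j=\xi+O(\varrho)$. By Assumption 2 and (13),

$$\mu|\xi|^2\le\xi^T\big(\nabla g_j(c_j^\star+\xi)-p_j^\star\big)=\langle n_j,\Pi_{j-1}G_jp_j\rangle+O(|\xi|\varrho)\lesssim|\xi|\varrho.$$

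Thus $|n_j|\lesssim\varrho$. □

Set $\kappa(t)=(1+t)^{-\delta}$ and $H(t)=(1+t)^{-1-\delta}$.

**Lemma 5.** *Let $0\le f\lesssim H$ and $\varepsilon>0$. For all sufficiently large $T_0$, the function $W(t)=(1+t/T_0)^{-1-\delta}$ satisfies $|\dot W|\le\varepsilon W$ and $f*W\le(\int_0^\infty f+\varepsilon)W$.*

*Proof.* First, $|\dot W|\le2W/T_0$. Next, split $\int_0^tf(s)W(t-s)\,ds/W(t)$ into three ranges.

- For $s\le\sqrt{T_0}$, we have $W(t-s)/W(t)\le(1+T_0^{-1/2})^2$.
- For $\sqrt{T_0}<s\le(T_0+t)/2$, this ratio is at most $4$. The contribution is at most $4\int_{\sqrt{T_0}}^\infty f$.
- For $s>(T_0+t)/2$, we have $f(s)\lesssim T_0^{-1-\delta}W(t)$. Since $\int_0^\infty W=T_0/\delta$, the contribution is $O(T_0^{-\delta})$.

All three bounds are uniform in $t$. Let $T_0\to\infty$. □

### Proof of Theorem 1

*1) A moving reference.* For admissible $w$, we have $\Gamma w\in\mathcal N_0^\perp$. Also $\Pi_\ell G=0$, so $\Pi_\ell z$ is constant by (12). Let $z^\star(w)$ be the point of $\mathcal X_\ell(w)$ with $\Pi_\ell z^\star(w)=\Pi_\ell z(0)$. This is the point of $\mathcal X_\ell(w)$ nearest to $z(0)$.

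Apply Lemma 4 to $e=z^\star(w')-z^\star(w)$ and $v=0$. By (13) at $w'$,

$$|e|\lesssim|e_\perp|\lesssim|Me|\lesssim|w'-w|.$$

Thus $z^\star,c^\star,p^\star$ are Lipschitz in $w$.

Let $\dot{\bar w}=w-\bar w$ with $\bar w(0)=w(0)$. The values of $\bar w$ are admissible. From now on, starred quantities are evaluated at $\bar w(t)$. Put

$$e=z-z^\star,\qquad\tilde p=p-p^\star,\qquad X=|e|^2+|v|^2.$$

Then $\Pi_\ell e=0$, $\tilde c=c-c^\star$ and $|e(0)|\lesssim R$. For negative times, extend $w$, $\bar w$ and the starred quantities by their initial values, and extend $e,v,\tilde c,\tilde p$ by zero. Define

$$\Omega(t)=\kappa(t)R+|\dot{\bar w}(t)|+\int_0^\infty H(\tau)\,|\bar w(t)-\bar w(t-\tau)|\,d\tau.$$

Below, $\beta$ denotes any of the orders $\alpha_j$, $1-\alpha_j$, or $\alpha_i-\alpha_j$ with $1\le j<i\le\ell$. Each is at least $\delta$, so $k_\beta\lesssim\kappa$ and $h_\beta\lesssim H$. For $f$ extended by its initial value,

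$$\Phi_\beta f(t)=k_\beta(t)f(0)+\int_0^\infty h_\beta(\tau)\big(f(t)-f(t-\tau)\big)\,d\tau.$$

Consequently,

$$|\Phi_\beta p^\star|+|\Phi_\beta(z^\star-z(0))|\lesssim\Omega.\tag{14}$$

Finally, $\dot e=-Me+Gv+d$, where $d=\Gamma(w-\bar w)-\dot z^\star$ satisfies $|d|\lesssim\Omega$ almost everywhere.

*2) Dissipation.* Define

$$\psi_{j,t}(\xi)=g_j(c_j^\star(t)+\xi)-g_j(c_j^\star(t))-p_j^\star(t)^T\xi,\qquad \varphi_j(t)=\tilde p_j(t)^T\tilde c_j(t)-\psi_{j,t}(\tilde c_j(t)).$$

Then $0\le\varphi_j\lesssim X$. The gradient of $\psi_{j,s}$ at $\tilde c_j(s)$ is $\tilde p_j(s)$. Strong convexity therefore gives, for all $s\le t$,

$$\tilde p_j(s)^T\tilde c_j(t)\le\varphi_j(s)+\psi_{j,s}(\tilde c_j(t))-\frac\mu2|\tilde c_j(t)-\tilde c_j(s)|^2.\tag{15}$$

Moreover, $|\psi_{j,s}(\xi)-\psi_{j,t}(\xi)|\le2\Lambda|c_j^\star(t)-c_j^\star(s)||\xi|$. Multiply (15) by $h_{\alpha_j}(t-s)$, integrate over $s\le t$, and subtract the result from $\tilde p_j^T\tilde c_j=\varphi_j+\psi_{j,t}(\tilde c_j)$. This yields

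$$\tilde c_j^T\Phi_{\alpha_j}\tilde p_j\ge\Phi_{\alpha_j}\varphi_j+\frac\mu2J_j-O(|\tilde c_j|\Omega),$$

where

$$J_j(t)=\int_0^\infty h_{\alpha_j}(\tau)\,|\tilde c_j(t)-\tilde c_j(t-\tau)|^2\,d\tau.$$

Put $J=\sum_jJ_j$. Since $v_j=-\Phi_{\alpha_j}\tilde p_j-\Phi_{\alpha_j}p_j^\star$, Lemma 3 and (14) give

$$\dot V+\sum_j\Phi_{\alpha_j}\varphi_j+\frac\mu2J+2a\Delta\le C_2\sqrt X\,\Omega.\tag{16}$$

*3) Dissipation controls the error.* For $i<j$ we have $\Pi_{j-1}G_i=0$. Hence (12) gives

$$\Pi_{j-1}\dot z=\Pi_{j-1}Gv=-\sum_{i\ge j}\Pi_{j-1}G_i\Phi_{\alpha_i}p_i.$$

Apply $\Phi_{\alpha_j}^{-1}$ and use Lemma 1(ii):

$$\Pi_{j-1}G_jp_j=-\sum_{i>j}\Pi_{j-1}G_i\Phi_{\alpha_i-\alpha_j}p_i-\Pi_{j-1}\Phi_{1-\alpha_j}\big(Gv+z-z(0)\big).$$

By Lemma 4 and (14),

$$\sqrt X\lesssim\sqrt\Delta+\Omega+\sum_\beta\big(|\Phi_\beta\tilde p|+|\Phi_\beta e|+|\Phi_\beta v|\big).$$

For $f$ extended by zero, $\Phi_\beta f(t)=\int_0^\infty h_\beta(\tau)(f(t)-f(t-\tau))\,d\tau$. The increments satisfy

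$$|\tilde p(t)-\tilde p(s)|\lesssim|\tilde c(t)-\tilde c(s)|+|\bar w(t)-\bar w(s)|,$$

$$|e(t)-e(s)|^2+|v(t)-v(s)|^2\lesssim|\tilde c(t)-\tilde c(s)|^2+\Delta(t)+\Delta(s).$$

The second bound holds because the linear map $(e,v)\mapsto(\tilde c,e_\perp,v)$ is injective on $\{\Pi_\ell e=0\}$. The Cauchy–Schwarz inequality now gives

$$X\lesssim\Omega^2+\Delta+H*\Delta+\int_0^\infty H(\tau)\,|\tilde c(t)-\tilde c(t-\tau)|^2\,d\tau.$$

Split the last integral at $\tau=T_1$. On $[0,T_1]$, $H$ is bounded by a constant multiple of every $h_{\alpha_j}$, so this part is at most a constant times $J$. Beyond $T_1$, use $|\tilde c(t)-\tilde c(t-\tau)|^2\lesssim X(t)+X(t-\tau)$, whose constant does not depend on $T_1$. For a large fixed $T_1$, we obtain

$$\frac34X\le C_3\big(\Omega^2+\Delta+H*\Delta+J\big)+H_1*X,\tag{17}$$

where $H_1$ is a constant multiple of $H$ restricted to $(T_1,\infty)$, and $\int_0^\infty H_1\le\frac14$.

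*4) Weighted integration.* Let $\varepsilon\in(0,\frac14]$. Choose $W$ from Lemma 5 simultaneously for $H$, $H_1$ and all the $h_{\alpha_j}$. Fix $t$ and write $[f]=(W*f)(t)$. Convolving (17) with $W$ gives

$$[X]\le C_4\big([\Omega^2]+[\Delta]+[J]\big),\tag{18}$$

with $C_4$ independent of $\varepsilon$ and $t$. Integration by parts and Lemma 5 give

$$[\dot V]\ge V(t)-W(t)V(0)-\varepsilon[V],\qquad[\Phi_{\alpha_j}\varphi_j]\ge-\varepsilon[\varphi_j].$$

Convolve (16) with $W$. Using $V+\sum_j\varphi_j\lesssim X$ and Young's inequality, we get

$$V(t)+\frac\mu2[J]+2a[\Delta]\le W(t)V(0)+C_5\varepsilon[X]+C_5\varepsilon^{-1}[\Omega^2],$$

with $C_5$ independent of $\varepsilon$ and $t$. Fix $\varepsilon$ so that $C_4C_5\varepsilon\le\min\{\mu/2,2a\}$, and substitute (18). Now $T_0$ is fixed, so $W\lesssim H\le\kappa^2$. Since $|w-\bar w|=|\dot{\bar w}|\le\Omega$,

$$|z(t)-z^\star(w(t))|\lesssim\Omega(t)+\big((H*\Omega^2)(t)\big)^{1/2}.\tag{19}$$

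*5) Evaluation of the bound.* Splitting the convolutions at $t/2$ shows that $H*\kappa^2\lesssim\kappa^2$ and $\kappa*e^{-t}\lesssim\kappa$; the first uses $\delta\le1/2$. Since $\dot{\bar w}=e^{-t}*\dot w$, Fubini's theorem gives

$$\Omega\lesssim\kappa R+|\dot{\bar w}|+\kappa*|\dot{\bar w}|\lesssim\kappa R+\kappa*|\dot w|.$$

By Minkowski's integral inequality,

$$(H*\Omega^2)^{1/2}\lesssim R\,(H*\kappa^2)^{1/2}+(H*\kappa^2)^{1/2}*|\dot w|\lesssim\kappa R+\kappa*|\dot w|.$$

With (19), this proves (7) and the convergence to $z^\star(w)$ for constant $w$.

Finally, suppose $|w(t)-w(s)|\le\min\{\sigma|t-s|,\rho\}$. The average $\bar w(t)=\int_0^\infty e^{-\tau}w(t-\tau)\,d\tau$ obeys the same bound, and $|\dot{\bar w}|\le\int_0^\infty e^{-\tau}\min\{\sigma\tau,\rho\}\,d\tau$. Therefore

$$\Omega\lesssim\kappa R+\int_0^\infty\tau^{-1-\delta}\min\{\sigma\tau,\rho\}\,d\tau\lesssim\kappa R+\sigma^\delta\rho^{1-\delta}.$$

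Substitution into (19) completes the proof. □

### Proof of Theorem 2

Drop the level index, and write $k,h,\Phi$ for the order $1/2$. Constants may now depend on all the data. Use the constant reference $z^\star=(x^\star,u^\star,u^\star)$, and put

$$\psi=g(c)-g(u^\star)-p^{\star T}\tilde c\ge0,\qquad\varphi=\tilde p^T\tilde c-\psi\ge0.$$

Both are continuous in time, because $g\circ\operatorname{prox}_g$ is continuous. Inequality (15) holds with $\mu=0$. Integrating it over $s\in[0,t]$ gives $\tilde c^T\Phi\tilde p\ge\Phi\varphi+k\psi$.

We have $v=-\Phi\tilde p-kp^\star$. The multiplier condition says $\Pi_0Gp^\star=0$, so $|p^{\star T}\tilde c|\lesssim\sqrt\Delta$. Lemma 3 and Young's inequality yield

$$\dot V+\Phi\varphi+k\psi+a\Delta\le C_6k^2.\tag{20}$$

Since $\int_0^t\Phi\varphi=k*\varphi\ge0$ and $k\le1$, integration gives

$$\int_0^tk\,(\psi+\Delta)\lesssim\log(2+t).\tag{21}$$

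Next, convolve (20) with $k$. Here $k*\dot V=\Phi V-kV(0)$, $k*\Phi\varphi=e^{-t}*\varphi\ge0$, and $k*k^2\lesssim k\log(2+t)$. Hence

$$\Phi V\le\zeta,\qquad\zeta(t):=C_7\,k(t)\log(2+t).\tag{22}$$

Fix $\eta>0$, and let $\chi$ be the indicator of $\{t:V(t)>\eta\}$. As a function of $(e,v)$, the sum $\psi+\Delta$ is closed, convex and nonnegative. By uniqueness of the optimum, it vanishes only at the origin. It is therefore bounded away from zero on each sphere about the origin and, by convexity, outside that sphere. Thus (21) implies

$$\int_0^tk\chi\lesssim\log(2+t),\qquad\int_0^t\chi\lesssim\sqrt{1+t}\,\log(2+t).\tag{23}$$

Put $Y=\max\{V-\eta,0\}$. Where $\chi=1$, inequality (22) gives $Y\le h*V-\eta+\zeta\le h*Y+\zeta$. Elsewhere, $Y=0\le h*Y$. So $\Phi Y\le\zeta\chi$, and Lemma 1(ii) gives

$$Y\le\zeta+k*(\zeta\chi).$$

Split this convolution at $t/2$. By the first bound in (23), the early part is $O(t^{-1/2}\log^2t)$. The integral of $k$ over any set of measure $m$ is $O(\sqrt m)$. By the second bound in (23), the late part is therefore $O(t^{-1/4}\log^{3/2}t)$. Hence $Y\to0$. Since $\eta$ was arbitrary, $V\to0$. □
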